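# Fisher-Information Privacy for Nonlinear Systems: Exact Exponents for Conservative and for Smooth Observable Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** The outputs of a nonlinear dynamical system are to be published while its initial state is concealed. Leakage is measured by Fisher information, and the noise may depend on the state. For every $C^2$ diffeomorphism of a compact manifold that preserves a smooth volume, and every square-integrable output, the least mean-square error compatible with Fisher information $e^{2sT}$ over a horizon $T$ is shown to converge as $T\to\infty$, and the limit is computed. For ergodic systems it equals $\sum_i\sigma_i^2(1-s/\lambda_i)_+$, where the $\lambda_i$ are the positive Lyapunov exponents and $\sigma_i^2$ is the share of the output variance attached to $\lambda_i$. The same curve is optimal under metric differential privacy. A small hard bound on the noise is then considered for uniformly observable systems. If the derivatives of all orders are bounded, no policy has a smaller leakage exponent than independent cosine-squared noise. With $\rho$ bounded derivatives and Lipschitz constant $L$, this holds when the sensitivity exponent of the system exceeds $(\log L)/\rho$, and this threshold is sharp.

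## 1 Introduction

A published trajectory carries information about the point where it started. When that point is private, a server must corrupt the trajectory before releasing it. The basic question is how much accuracy has to be given up, and how the answer depends on the dynamics and on the horizon.

Farokhi and Sandberg [1] measure the leakage by Fisher information. They show that a cosine-squared density is the best state-independent noise on a box. For linear systems with a mean-square cost, their policy perturbs the initial state once and propagates it. They leave nonlinear dynamics as the direction for future work. The difficulty is that the best noise then depends on the state, and linearization fails once nearby trajectories have separated.

This paper treats the nonlinear problem under both of the accuracy requirements used in [1].

The main result, Theorem 1, concerns mean-square error. It gives the exact long-horizon trade-off between error and leakage exponent for every $C^2$ volume-preserving diffeomorphism of a compact manifold and every square-integrable output. No hyperbolicity, mixing, or observability is assumed.

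For an ergodic system the answer is as follows. The output splits into orthogonal components, one for each positive Lyapunov exponent $\lambda_i$, and a remainder. Suppose that the initial state is concealed at a small resolution $r$. Component $i$ can be published almost perfectly until time $\lambda_i^{-1}\log(1/r)$, to leading order. After that time no policy can publish any of it. An asymptotically optimal policy adds cosine-squared noise to the initial state and releases the mean of the resulting ensemble of trajectories. For the same systems, subexponential leakage is governed by the Pinsker factor (Corollary 1), and bounded leakage by the Koopman eigenfunctions (Theorem 2).

Theorem 3 concerns a small hard bound on the noise, for uniformly observable systems that need not be invertible or conservative. Here state dependence does not improve the leakage exponent, provided that the system is smooth enough. Proposition 1 shows that the smoothness requirement is sharp.

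Privacy of states has been studied mainly for linear systems [2–4]. The nonlinear designs in [5, 6] rely on contraction or incremental stability and give sufficient noise levels. For fixed additive Gaussian noise, the Fisher information is a nonlinear observability Gramian [7, 8]. These works do not give lower bounds over all policies for unstable nonlinear dynamics.

The horizon $\lambda_1^{-1}\log(1/r)$ is a classical heuristic in forecasting, as is the observation that slow components can outlive it [9]. Related time scales are computed for toral automorphisms in [10]. The identification of all these horizons for general volume-preserving systems appears to be new.

The proof of Theorem 1 rests on Pesin theory [11–13] and on the nested unstable foliations studied by Ledrappier and Young [14]. Its converse uses the weak-limit form of the Hopf argument, as in [15]. Its direct part compares exponentially close unstable manifolds over a finite time, in the spirit of [16]. Theorem 2 is a short consequence of [17]. Theorem 3 borrows the rescaling and interpolation idea of Yomdin [18], see also [19], and Proposition 1 is modelled on an example of Misiurewicz [20].

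Section 2 formulates the problems. Sections 3 and 4 treat mean-square error and hard bounds. Section 5 discusses differential privacy and the scope of the results, and Section 6 concludes. The proofs are in the appendices.

## 2 Background and Problem Formulation

Consider the system
$$x[k+1]=F(x[k]),\qquad x[0]=x\in\mathcal X,$$
where $x$ is private. The server knows $x$ and publishes
$$y[k]=h(x[k])+w[k]\in\mathbb R^m,\qquad k=0,\dots,T.$$

A *policy* consists of a random message $z$, with density $p(z|x)$ relative to a fixed $\sigma$-finite measure, and responses $y[0],\dots,y[T]$ that are measurable functions of $z$. The adversary sees $z$. The choice $z=y$ covers noise that depends on $x$ and is correlated across time. The following regularity is required whenever Fisher information is used.

**Assumption 1.** The map $x\mapsto\sqrt{p(\cdot|x)}$ is continuously differentiable into $L^2$.

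The Fisher information matrix is $\mathcal I(x)=4\int\nabla_x\sqrt p\,(\nabla_x\sqrt p)^\top dz$. Given a probability measure $\mu$ on $\mathcal X$, called the weight, the leakage and the error are
$$\mathcal J=\int\operatorname{Tr}\mathcal I(x)\,d\mu(x),\qquad \mathcal Q=\frac1{T+1}\sum_{k=0}^T\int\mathbb E\{|w[k]|^2\mid x\}\,d\mu(x).$$
By the Cramér–Rao bound, $\operatorname{Tr}\mathcal I\le r^{-2}$ forces a root-mean-square error of at least $r$ on unbiased estimators of $x$.

**Problem 1.** Find $\mathcal Q_T(B)$, the infimum of $\mathcal Q$ over policies with $\mathcal J\le B$.

**Problem 2.** Find $\mathcal J_T(\varepsilon)$, the infimum of $\mathcal J$ over policies such that, for every $x$, almost surely $\max_{k\le T}\|w[k]\|_\infty\le\varepsilon$.

These are nonlinear dynamic versions of Problems 4 and 2 of [1]. In the first, the objective and the constraint have been exchanged.

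*Cosine-squared noise* means a vector with independent entries of density $\cos^2(\pi u/2)$ on $[-1,1]$. Adding $r$ times this noise to a vector gives Fisher information $\pi^2r^{-2}$ times the identity.

## 3 Privacy-Preserving Policy

**Assumption 2.** The set $\mathcal X$ is a compact connected smooth submanifold of $\mathbb R^n$ without boundary. The map $F$ is a $C^2$ diffeomorphism of $\mathcal X$. The weight $\mu$ is $F$-invariant and has a smooth positive density. Finally, $h\in L^2(\mu;\mathbb R^m)$.

Norms of functions in this section are those of $L^2(\mu)$. For $a>0$, the *fast unstable manifold* of $x$ is
$$W^a(x)=\Big\{x':\ \limsup_{k\to\infty}\tfrac1k\log\operatorname{dist}(F^{-k}x,F^{-k}x')<-a\Big\}.$$
These sets partition $\mathcal X$. Let $H_a$ consist of the functions $g\in L^2(\mu)$ for which there is a set $Z$ of full measure such that $g$ is constant on each $Z\cap W^a(x)$. This is a closed subspace, and it increases with $a$. Let $\Pi_a$ be the orthogonal projection onto $H_a$, applied entrywise, and put
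$$\mathcal E(a)=\|h-\Pi_ah\|^2.$$
The function $\mathcal E$ is nonincreasing. It vanishes for $a>\log\operatorname{Lip}(F)$, since then $W^a(x)=\{x\}$.

Suppose that $\mu$ is ergodic, with distinct positive Lyapunov exponents $\lambda_1>\dots>\lambda_N$. Then $\Pi_a$ changes only at these values (Appendix A). The downward jump of $\mathcal E$ across $\lambda_i$ is denoted by $\sigma_i^2$.

The proposed policy is
$$z=x+r\omega,\qquad y[k]=\mathbb E\{h(F^kx)\mid z\},\tag{1}$$
where $\omega\in\mathbb R^n$ is cosine-squared noise and the conditional mean is computed with $x\sim\mu$.

**Theorem 1.** Under Assumptions 1 and 2, for every $s>0$,
$$\lim_{T\to\infty}\mathcal Q_T(e^{2sT})=D(s):=\int_0^1\mathcal E(s/\tau)\,d\tau.\tag{2}$$
Policy (1) with $r=\pi\sqrt n\,e^{-sT}$ attains this limit and satisfies $\operatorname{Tr}\mathcal I(x)\le e^{2sT}$ at every $x$. If $\mu$ is ergodic, then
$$D(s)=\sum_{i=1}^N\sigma_i^2\Big(1-\frac s{\lambda_i}\Big)_+.\tag{3}$$

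**Proof:** See Appendix B. ∎

**Remark 1 (Structure of the Policy).** The proof shows that the error of (1) at time $\lfloor\tau(T+1)\rfloor$ tends to $\mathcal E(s/\tau)$ wherever $\mathcal E$ is continuous. No policy within the budget does asymptotically better at that time. The message $z$ does not depend on $h$, so one message serves all outputs. The averaging in (1) matters: publishing the trajectory of a single state drawn from the conditional law of $x$ given $z$ exactly doubles the error.

For $\vartheta>0$, let $\mathcal J_T^{\rm ms}(\vartheta)$ be the infimum of $\mathcal J$ subject to $\mathcal Q\le\vartheta$. Let $\mathcal P$ be the Pinsker $\sigma$-algebra, that is, the largest factor of zero entropy.

**Corollary 1.** Under Assumptions 1 and 2,
$$\lim_{T\to\infty}\frac1{2T}\log\big(1+\mathcal J_T^{\rm ms}(\vartheta)\big)=\inf\{s>0:D(s)<\vartheta\}.$$
This exponent is zero if and only if $\vartheta\ge\|h-\mathbb E\{h|\mathcal P\}\|^2$.

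**Proof:** See Appendix C. ∎

The next result determines when the leakage can stay bounded forever. Let $h_c$ be the component of $h$ orthogonal to all eigenfunctions of the Koopman operator $g\mapsto g\circ F$.

**Theorem 2.** Let Assumptions 1 and 2 hold. If $\vartheta>\|h_c\|^2$, then policy (1) with some fixed $r>0$ has $\mathcal Q\le\vartheta$ for all $T$, so that $\sup_T\mathcal J_T^{\rm ms}(\vartheta)<\infty$. If $\vartheta<\|h_c\|^2$, then $\mathcal J_T^{\rm ms}(\vartheta)\to\infty$.

**Proof:** See Appendix D. ∎

**Example 1 (Toral Automorphisms).** Let $F(x)=Ax$ on a torus, where $A$ is an integer matrix of determinant one. Then $W^a(x)$ is a translate of the spectral subspace of $A$ for the eigenvalues of modulus above $e^a$. For a nonzero integer frequency $\xi$, put $\lambda(\xi)=\lim_k k^{-1}\log|(A^\top)^k\xi|$. The projection $\Pi_a$ removes the frequencies with $\lambda(\xi)>a$, so
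$$D(s)=\sum_{\xi:\,\lambda(\xi)>s}|\hat h(\xi)|^2\big(1-s/\lambda(\xi)\big).$$
If the characteristic polynomial of $A$ is irreducible over $\mathbb Q$, every $\lambda(\xi)$ equals the largest exponent. For block-diagonal $A$, several exponents can appear.

For $A=\begin{pmatrix}2&1\\1&1\end{pmatrix}$ and $h(x)=(\cos2\pi x_1,\sin2\pi x_1)$, the optimal exponent at error $\vartheta<1$ is $(1-\vartheta)\lambda_1$. Independent Gaussian output noise has exponent $\lambda_1$ at every error level. ♢

## 4 Extensions to Constrained Noise

Problem 2 is considered next. Invertibility and invariance of the weight are no longer needed.

**Assumption 3.** The set $\mathcal X$ is $[0,1]^n$ and $\mu$ is uniform. For some integer $\rho\ge2$, the map $F:\mathbb R^n\to\mathbb R^n$ has bounded continuous derivatives of orders $1,\dots,\rho$. On the reachable set $\bigcup_kF^k(\mathcal X)$, the operator norm of $DF$ is at most $L$, where $L\ge1$. The map $h$ is $C^1$ with bounded derivative. There are an integer $\ell\ge0$ and constants $c_0,\delta_0>0$ such that
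$$\max_{0\le j\le\ell}\|h(F^jx)-h(F^jx')\|_\infty\ge c_0|x-x'|\tag{4}$$
for all reachable $x,x'$ with $|x-x'|\le\delta_0$.

Condition (4) is uniform local observability. Using the Frobenius norm, define the sensitivity and its exponent by
$$G_T=\sum_{k=0}^T\int_{\mathcal X}\|DF^k(x)\|_{\rm F}^2\,dx,\qquad \Gamma=\limsup_{T\to\infty}\frac{\log G_T}{2T}.$$
Adding independent cosine-squared noise of amplitude $\varepsilon$ to every output is feasible. Its leakage is at most $\pi^2\operatorname{Lip}(h)^2G_T/\varepsilon^2$.

A state-dependent policy might do much better, because it can ignore oscillations smaller than $\varepsilon$, however steep they are. The next theorem limits this gain.

**Theorem 3.** Let Assumptions 1 and 3 hold.

(*i*) For each $b>L^{1/\rho}$ there are $C,\varepsilon_0>0$ such that, for all $T$ and all $0<\varepsilon\le\varepsilon_0$,
$$G_T\le C\varepsilon^2\sum_{k=0}^Tb^{2(T-k)}\big(1+\mathcal J_{k+\ell}(\varepsilon)\big).\tag{5}$$

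(*ii*) If $\Gamma>(\log L)/\rho$, then for all sufficiently small $\varepsilon>0$,
$$\limsup_{T\to\infty}\frac1{2T}\log\big(1+\mathcal J_T(\varepsilon)\big)=\Gamma.\tag{6}$$
Moreover, for infinitely many $T$, independent cosine-squared noise is optimal within a factor that depends on neither $T$ nor $\varepsilon$.

(*iii*) If every derivative of $F$ is bounded, then (6) holds for all sufficiently small $\varepsilon>0$, with no condition on $\Gamma$.

**Proof:** See Appendix E. ∎

**Proposition 1.** For each $\rho\ge2$ there is a system satisfying Assumption 3 with $L=2$ and $\Gamma=(\log2)/\rho$ such that $\sup_T\mathcal J_T(\varepsilon)<\infty$ for every $\varepsilon>0$.

**Proof:** See Appendix F. ∎

**Example 2 (An Unstable Equilibrium).** Let $F(x)=\tanh(2x)$ and $h(x)=x$. Every initial state in $(0,1]$ converges to a stable equilibrium. Since $0\le(F^k)'\le2^k$, we have $\int_0^1((F^k)')^2\le2^k$.

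The inequality $\tanh u\ge u(1-u^2/3)$ for $u\ge0$ shows that $F^k(2^{-k})$ is bounded away from zero. The Cauchy–Schwarz inequality on $[0,2^{-k}]$ then gives a matching lower bound of order $2^k$. Thus $\Gamma=(\log2)/2$, and a small hard bound forces exponential leakage although the system is not chaotic. ♢

## 5 Discussion

The curve (2) is not specific to Fisher information. A policy is *$\epsilon$-metrically differentially private* [21] if
$$\mathbb P\{z\in A\mid x\}\le e^{\epsilon\operatorname{dist}(x,x')}\,\mathbb P\{z\in A\mid x'\}$$
for all $x,x'$ and all measurable $A$.

**Proposition 2.** Under Assumption 2, for every $s>0$, the infimum of $\mathcal Q$ over $e^{sT}$-metrically differentially private policies tends to $D(s)$.

**Proof:** See Appendix G. ∎

The two accuracy requirements lead to different designs. The last system of Example 1, lifted to $\mathbb R^2$, satisfies Assumption 3 with $\Gamma=\lambda_1$. Every positive mean-square tolerance lowers its leakage exponent below $\lambda_1$. A small hard tolerance leaves the exponent at $\lambda_1$.

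The density of $\mu$ enters the proof of Theorem 1 only through property (P3) of Appendix A. The theorem therefore holds for every invariant measure with that property. This is a condition of Sinai–Ruelle–Bowen type, and it does not require $F$ to preserve volume.

Theorem 1 is asymptotic. It concerns a small resolution $r$ and horizons proportional to $\log(1/r)$. It gives no rate of convergence, and it does not address the cost of computing the conditional means in (1).

## 6 Conclusions and Future Work

For $C^2$ volume-preserving diffeomorphisms, the long-horizon trade-off between Fisher information and mean-square error is determined by the Lyapunov exponents and by the variation of the output along fast unstable manifolds. For sufficiently smooth, uniformly observable systems under a small hard bound, independent cosine-squared noise has the optimal exponent. Mean-square error during the transients of dissipative systems, and hard bounds without observability, remain open.

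## Appendix A. Useful Facts and Inequalities

Let Assumption 2 hold. Call $a>0$ *regular* if the set of points having $a$ as a Lyapunov exponent is null. All but countably many values are regular. Fix one of them. At almost every $x$, let $E(x)$ be the sum of the Oseledets spaces with exponents above $a$, and let $S(x)$ be the sum of the others.

Up to a null set, $\mathcal X$ is a countable disjoint union of invariant sets $\Omega$ with two properties. On $\Omega$, the dimension $q=\dim E(x)$ is constant. Also, for some $\Delta\in(0,a/2)$, no exponent on $\Omega$ lies in $[a-2\Delta,a+2\Delta]$. The following facts hold on each $\Omega$; see [11, 12] and [13, Chapters 5–8].

**(P1) Lyapunov norms.** There are measurable inner-product norms $\|\cdot\|_x$ that make $E(x)$ and $S(x)$ orthogonal. In these norms, $DF$ multiplies lengths by at least $e^{a+\Delta}$ on $E$, and by at most $e^{a-\Delta}$ on $S$. Moreover, $|v|\le\|v\|_x\le K(x)|v|$, where $K(F^{\pm1}x)\le e^{\Delta/4}K(x)$.

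Up to a null set, $\Omega$ is the union of an increasing sequence of compact *blocks* $\Lambda$. Each block has constants $K,r_0>0$ such that $K(x)\le K$ on $\Lambda$ and the next two properties hold.

**(P2) Unstable manifolds.** Each $x\in\Lambda$ lies in a $C^1$ disc $V(x)\subset W^a(x)$, which is tangent to $E(x)$ at $x$ and depends continuously on $x$ in the $C^1$ topology. In the exponential chart at $x$, it is a graph of slope at most one over the ball of radius $r_0$ in $E(x)$. For $k\ge0$, the map $F^{-k}$ multiplies lengths in $V(x)$ by at most $Ke^{-(a+\Delta)k}$. For almost every $x\in\Lambda$, the set $W^a(x)$ is an immersed $q$-dimensional manifold and
$$W^a(x)=\bigcup_{k\ge0:\ F^{-k}x\in\Lambda}F^kV(F^{-k}x).$$
This manifold does not change when $a$ moves within an interval of $(0,\infty)$ that contains no exponent of $x$.

**(P3) Absolute continuity.** There are finitely many Borel sets, called *boxes*, each measurably partitioned into $q$-dimensional $C^1$ discs, called *plaques*. The plaques are uniformly bi-Lipschitz to the unit ball. Each $V(x)$ with $x\in\Lambda$ lies in a plaque of some box. The conditional measures of $\mu$ on the plaques have densities between $1/K$ and $K$ relative to $q$-dimensional volume, denoted by $\operatorname{vol}$.

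Property (P3) is Pesin's absolute continuity theorem [13, Section 8.6], with the bounded holonomy Jacobians converted into bounded densities by Fubini's theorem.

Write $V_r(x)$ for the part of $V(x)$ over the ball of radius $r$. If $q=0$, then $V_r(x)=\{x\}$ and $\operatorname{vol}$ is counting measure. In Appendices A and B, constants may depend on the block.

**Lemma 1.** For $0<r\le r_0$, Borel functions $\varphi\ge0$, Borel sets $A\subset\Lambda$, and $\kappa>0$,
$$\int_\Lambda\int_{V_r(x)}\varphi\,d\operatorname{vol}\,d\mu(x)\le Cr^q\int\varphi\,d\mu,\tag{A.1}$$
$$\mu\{x\in A:\operatorname{vol}(A\cap V_r(x))<\kappa r^q\}\le C\kappa.\tag{A.2}$$

**Proof:** It suffices to consider the points $x$ whose disc $V(x)$ lies in a plaque of one given box. By (P3), the conditional measures may be replaced by volume.

For (A.1), exchange the two integrals on each plaque. A given point belongs to $V_r(x)$ only for $x$ in a set of volume $O(r^q)$.

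For (A.2), cut each plaque into $O(r^{-q})$ pieces of intrinsic diameter less than $r$. A piece that contains a point $x$ of the set in (A.2) lies in $V_r(x)$. It therefore meets $A$ in volume less than $\kappa r^q$. Summing over the pieces gives the claim. ∎

The next lemma compares two discs that are exponentially close. Put
$$r=e^{-at},\qquad\delta=e^{-\Delta t/2},$$
and let $B_t(u,\delta)$ be the closed ball in the metric $d_t(u,x)=\max_{0\le k\le t}\operatorname{dist}(F^ku,F^kx)$.

**Lemma 2.** There are constants $K_1,K_2$ such that the following holds for all large $t$. If $u\in\Lambda\cap F^{-t}\Lambda$ and $x,x'\in\Lambda$ are within distance $3r$ of $u$, then
$$\operatorname{vol}\big(V_r(x)\cap B_t(u,2\delta)\big)\le K_2\operatorname{vol}\big(V_{K_1r}(x')\cap B_t(u,\delta)\big).$$

**Proof:** Let $u_k=F^ku$. In the exponential charts at $u_k$ and $u_{k+1}$, the map $F$ reads $v\mapsto A_kv+R_k(v)$. Here $A_k=DF(u_k)$, $R_k(0)=0$, and $DR_k(v)=O(|v|)$.

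Multiply $R_k$ by a cutoff that equals one for $|v|\le2\delta$ and zero for $|v|\ge4\delta$. The modified maps are defined on the whole tangent spaces, and they agree with $F$ as long as $|v|\le2\delta$. From now on, use the norms of (P1). For $k<t$, the modified $R_k$ is $\theta$-Lipschitz with $\theta=O(e^{\Delta t/4}\delta)$. In particular, $t\theta\to0$.

By (P2) and compactness, the part of $V(x)$ near $u$ is, in the chart at $u$, the graph of a 1-Lipschitz map $\psi_0$ from a ball of fixed radius in $E(u)$ into $S(u)$. Moreover, $\|\psi_0(0)\|=O(r)$. Extend $\psi_0$ to a 1-Lipschitz map on $E(u)$.

Suppose that $\psi_k:E(u_k)\to S(u_k)$ is 1-Lipschitz. On its graph, the $E$-coordinate evolves by
$$\xi_{k+1}=A_k\xi_k+R_k^E\big(\xi_k+\psi_k(\xi_k)\big).$$
The last term is $2\theta$-Lipschitz. Hence $\xi_k\mapsto\xi_{k+1}$ is a bi-Lipschitz bijection that expands distances by at least $e^{a+\Delta}-2\theta\ge e^a$. Its Jacobian is that of $A_k|_E$ times $1+O(\theta)$. The $S$-coordinate of the image is Lipschitz in $\xi_k$ with constant $e^{a-\Delta}+2\theta\le e^a$. The image is therefore the graph of a 1-Lipschitz map $\psi_{k+1}$.

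Since $t\theta\to0$, the Jacobian of $\xi_0\mapsto\xi_t$ is within a factor of two of the Jacobian $J$ of $DF^t|_{E(u)}$. Let $U(c)$ be the set of points on the graph of $\psi_0$ with $\|\xi_t\|\le c\delta$. Its volume lies between two constant multiples of $(c\delta)^q/J$. Since $u_t\in\Lambda$,
$$V_r(x)\cap B_t(u,2\delta)\subset U(2K).\tag{A.3}$$

Next, put $o_k=\|\psi_k(0)\|$. The image of the point $\psi_k(0)$ has $E$-coordinate of norm at most $\theta o_k$ and $S$-coordinate of norm at most $(e^{a-\Delta}+\theta)o_k$. Thus
$$o_{k+1}\le(e^{a-\Delta}+2\theta)o_k,\qquad\|\xi_{k+1}\|\ge e^a\|\xi_k\|-\theta o_k.$$
The first inequality gives $o_k=O(re^{(a-\Delta)k})$. Iterating the second backwards shows that, on $U(1/4)$,
$$\|\xi_k\|\le\tfrac14\delta e^{-a(t-k)}+O\big(t\theta\,re^{(a-\Delta)k}\big).$$
The $k$th iterate of such a point has norm at most
$$2\|\xi_k\|+o_k\le\tfrac12\delta e^{-a(t-k)}+O\big(re^{(a-\Delta)k}\big).$$
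This is at most $\delta$ for all $k\le t$, because $re^{(a-\Delta)t}=\delta^2$. For $k=0$ it is $O(r)$, so the point lies on the original disc. Hence, for a suitable $K_1$,
$$U(1/4)\subset V_{K_1r}(x)\cap B_t(u,\delta).\tag{A.4}$$
Apply (A.3) to $x$ and (A.4) to $x'$. The number $J$ is the same for both, which proves the lemma. ∎

## Appendix B. Proof of Theorem 1

The errors add over the entries of $h$, so the argument is written for scalar $h$. The first lemma bounds what can be forecast.

**Lemma 3.** Let $a$ be regular and $t_j\to\infty$. Let the functions $v_j$ be uniformly bounded. Suppose that each is either $C^1$ with $\|\nabla v_j\|\le e^{at_j}$, or Lipschitz with constant $e^{at_j}$. Then
$$\liminf_j\|v_j-h\circ F^{t_j}\|^2\ge\mathcal E(a).$$

**Proof:** Put $g_j=v_j\circ F^{-t_j}$. Pass to a subsequence that realizes the lower limit and along which $g_j$ converges weakly to some $g$. By invariance and weak lower semicontinuity, the lower limit is at least $\|g-h\|^2$. It suffices to show that $g\in H_a$.

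Fix a block with $q\ge1$ and define
$$\mathcal N(\varphi)=\int_\Lambda\int_{V(x)}|\varphi(x')-\varphi(x)|\,d\operatorname{vol}(x')\,d\mu(x).$$
By (A.1), this is a continuous seminorm on $L^2(\mu)$, so it is weakly lower semicontinuous. If $\varphi$ is $C^1$, integration along rays bounds the inner integral by
$$C\sum_{i\ge0}r_i^{1-q}\int_{V_{r_i}(x)}|\nabla_V\varphi|\,d\operatorname{vol},\qquad r_i=2^{-i}r_0,$$
where $\nabla_V$ is the gradient along the disc.

Fix $k\ge0$ and take $\varphi=g_j\circ F^k$ with $t_j\ge k$. By (P2),
$$|\nabla_V\varphi|\le Ke^{-(a+\Delta)(t_j-k)}\,|\nabla v_j|\circ F^{k-t_j}.$$
Apply (A.1) at each radius $r_i$. Since $\mu$ is invariant and $\sum_ir_i<\infty$,
$$\mathcal N(g_j\circ F^k)\le Ce^{-(a+\Delta)(t_j-k)}e^{at_j}\to0.$$
In the Lipschitz case this bound follows directly from (P2). Therefore $\mathcal N(g\circ F^k)=0$ for every such block and every $k$.

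There are countably many blocks and values of $k$. By the formula for $W^a(x)$ in (P2), there is thus a set $Z$ of full measure such that, for $x\in Z$, the function $g$ equals $g(x)$ at volume-almost every point of $W^a(x)$. This is trivial where $q=0$. Two points of $Z$ on the same manifold must then have the same value. Hence $g\in H_a$. ∎

The second lemma shows that all of $H_a$ can be forecast, even though its elements are only measurable.

**Lemma 4.** Let $a$ be regular, $g\in H_a$, and $\eta>0$. For all large $t$ there is a set $\mathcal G_t$ with $\mu(\mathcal G_t)\ge1-\eta$ such that
$$|g(F^tx)-g(F^tx')|\le\eta$$
whenever $x,x'\in\mathcal G_t$ and $\operatorname{dist}(x,x')\le e^{-at}$.

**Proof:** Choose finitely many blocks, in distinct sets $\Omega$, of total measure at least $1-\eta/4$. The corresponding sets $\Lambda\cap F^{-t}\Lambda$ have total measure at least $1-\eta/2$. The blocks are disjoint and compact. For large $t$, two points of their union within distance $r=e^{-at}$ therefore lie in the same block.

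Let $Z$ be the set of full measure in the definition of $g\in H_a$. By Lusin's theorem, there is a compact $Y\subset Z$ on which $g$ is uniformly continuous, with $\mu(Y^c)$ as small as desired. For each chosen block put $A=\Lambda\cap F^{-t}(\Lambda\cap Y)$. Include in $\mathcal G_t$ the points $x\in A$ such that
$$\operatorname{vol}(A\cap V_r(x))\ge\kappa r^q,\qquad\operatorname{vol}\big(V_{K_1r}(x)\setminus F^{-t}Y\big)<\kappa r^q/K_2.\tag{B.1}$$
By (A.2), the first condition excludes measure $O(\kappa)$. By (A.1) and Markov's inequality, the second excludes measure $O(\mu(Y^c)/\kappa)$. Choose $\kappa$ and then $Y$, independently of $t$, so that $\mu(\mathcal G_t)\ge1-\eta$.

Let $x,x'\in\mathcal G_t$ be within distance $r$. Take a maximal family of points $u^i\in A\cap V_r(x)$ whose mutual $d_t$-distances exceed $2\delta$. The balls $B_t(u^i,2\delta)$ cover $A\cap V_r(x)$, and the balls $B_t(u^i,\delta)$ are disjoint. Summing Lemma 2 over $i$ gives
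$$\operatorname{vol}\Big(V_{K_1r}(x')\cap\bigcup_iB_t(u^i,\delta)\Big)\ge\kappa r^q/K_2.$$
By the second condition in (B.1) at $x'$, there are an index $i$ and a point $u'\in V(x')\cap B_t(u^i,\delta)$ with $F^tu'\in Y$.

The points $F^tx$ and $F^tu^i$ lie in $Z$ and on the same fast unstable manifold, so $g$ agrees at them. The same holds for $F^tx'$ and $F^tu'$. Finally, $F^tu^i$ and $F^tu'$ lie in $Y$ and are within distance $\delta$. Since $\delta\to0$, uniform continuity on $Y$ completes the proof. ∎

To prove the theorem, write $\mathcal Q=\int_0^1q_T(\tau)\,d\tau$, where $q_T(\tau)$ is the mean-square error at time $k=\lfloor\tau(T+1)\rfloor$. The monotone function $\mathcal E$ is continuous at $s/\tau$ for all but countably many $\tau\in(0,1)$. Fix such a $\tau$.

*Achievability.* Policy (1) has $\operatorname{Tr}\mathcal I(x)\le n\pi^2/r^2=e^{2sT}$. Let $x'$ be a conditionally independent copy of $x\sim\mu$ given $z$. Then $x'\sim\mu$ and $\operatorname{dist}(x,x')=O(e^{-sT})$. For regular $a<s/\tau$, this distance is at most $e^{-ak}$ when $T$ is large.

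Put $g=\Pi_ah$. Lemma 4 shows that $g(F^kx)-g(F^kx')\to0$ in probability. Both terms have the law of $g$, so the convergence also holds in $L^2$. Thus
$$\mathbb E\big|g(F^kx)-\mathbb E\{g(F^kx)|z\}\big|^2=\tfrac12\mathbb E\big|g(F^kx)-g(F^kx')\big|^2\to0.$$
Subtracting a conditional mean is a contraction in $L^2$. Hence $\limsup_Tq_T(\tau)\le\|h-g\|^2=\mathcal E(a)$. Let $a\uparrow s/\tau$ and integrate over $\tau$, using $q_T\le\|h\|^2$. This gives $\limsup_T\mathcal Q\le D(s)$.

*Converse.* Replacing $h$ by $h'$ changes each of $\sqrt{q_T(\tau)}$, $\sqrt{\mathcal Q}$, $\sqrt{\mathcal E(a)}$, and $\sqrt{D(s)}$ by at most $\|h-h'\|$. It may therefore be assumed that $|h|\le M$. Clipping the responses to $[-M,M]$ then does not increase the error.

Take any policies with $\mathcal J\le e^{2sT}$, and put $v_k(x)=\mathbb E\{y[k]\mid x\}$. By Assumption 1 and the Cauchy–Schwarz inequality, $v_k$ is $C^1$ and
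$$|\nabla v_k(x)|^2\le M^2\operatorname{Tr}\mathcal I(x).\tag{B.2}$$
For regular $a>s/\tau$ and large $T$, this gives $\|\nabla v_k\|\le Me^{sT}\le e^{ak}$. Jensen's inequality gives $q_T(\tau)\ge\|v_k-h\circ F^k\|^2$. By Lemma 3, $\liminf_Tq_T(\tau)\ge\mathcal E(a)$. Let $a\downarrow s/\tau$ and apply Fatou's lemma. This proves (2).

In the ergodic case, (P2) gives $\mathcal E(a)=\sum_{i:\lambda_i>a}\sigma_i^2$ for regular $a$. Integration gives (3). ∎

## Appendix C. Proof of Corollary 1

There is a finite measure $\nu$ on $(0,\infty)$ with $\mathcal E(a)=\nu((a,\infty))$ at all continuity points. Hence $D(s)=\int(1-s/\lambda)_+\,d\nu(\lambda)$, which is strictly decreasing wherever it is positive.

Let $s_*$ be the infimum in the statement. Then $D(s)<\vartheta$ for $s>s_*$, and $D(s)>\vartheta$ for $0<s<s_*$. Theorem 1 gives the limit. Moreover, $s_*=0$ if and only if $D(0+)\le\vartheta$.

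The number $D(0+)=\mathcal E(0+)$ is the squared distance from $h$ to $\bigcap_{a>0}H_a$. This space consists of the functions that are constant, off a null set, on the full unstable manifolds $\bigcup_{a>0}W^a(x)$. For a $C^2$ diffeomorphism, the measurable unions of unstable manifolds form the Pinsker $\sigma$-algebra up to null sets [14, Part I, Theorem B]. ∎

## Appendix D. Proof of Theorem 2

For continuous $g$, the message in (1) satisfies $\mathbb E|g(x)-\mathbb E\{g(x)|z\}|^2\to0$ as $r\to0$. By density and contraction, this holds uniformly on compact subsets of $L^2(\mu)$.

The function $h-h_c$ lies in the closed span of the eigenfunctions, so its Koopman orbit is precompact. The root-mean-square error of (1) is therefore at most $\|h_c\|+o(1)$ as $r\to0$, uniformly in $k$. This proves the first claim.

For the second claim, it suffices to show that $\liminf_T\mathcal Q_T(B)\ge\|h_c\|^2$ for each fixed $B$. As in Appendix B, take $h$ and the responses to be bounded. By (B.2) and Rellich's theorem, all the functions $v_k$ lie in one compact set $\mathcal K\subset L^2(\mu)$.

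Since $h_c$ has continuous spectrum, the Cesàro means of $|\langle v,h_c\circ F^k\rangle|$ tend to zero for each $v$ [17]. Using finite nets, the same holds for $\sup_{v\in\mathcal K}|\langle v,h_c\circ F^k\rangle|$. Now
$$\|h_c\|\,\|h\circ F^k-v_k\|\ge\|h_c\|^2-|\langle v_k,h_c\circ F^k\rangle|.$$
Averaging over $k$ and applying Jensen's inequality proves the claim. ∎

## Appendix E. Proof of Theorem 3

Put $\delta=3\varepsilon/c_0$, and assume that $\delta\le\min(1,\delta_0)$. Consider a unit segment in $\mathcal X$ parallel to the $i$th axis, parametrized by $u\in[0,1]$. Let $\gamma_k(u)$ be its image under $F^k$. Write $I(u,r)=[u-r,u+r]\cap[0,1]$. Let $r_k(u)>0$ be the largest $r\le1$ for which $\gamma_k(I(u,r))$ has diameter at most $\delta$.

First, the leakage controls these radii. Take a feasible policy with horizon $k+\ell$. If $r_k(u)<1$, two points of $I(u,r_k(u))$ have images at distance exactly $\delta$. By (4), their outputs differ by at least $3\varepsilon$ at some time up to $k+\ell$. Their message laws are therefore mutually singular, and the square roots of the densities are at distance $\sqrt2$ in $L^2$. Hence
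$$\int_{I(u,r_k(u))}\sqrt{\mathcal I_{ii}}\ge2\sqrt2.$$
The Hardy–Littlewood maximal function of $\sqrt{\mathcal I_{ii}}$ at $u$ is thus at least $1/r_k(u)$. The $L^2$ maximal inequality gives
$$\int_0^1r_k(u)^{-2}\,du\le1+C\int_0^1\mathcal I_{ii}\,du.\tag{E.1}$$

Second, these radii control the derivatives. Fix $u$, and set $s_0=r_0(u)$ and $s_{k+1}=\min\{r_{k+1}(u),s_k/b\}$. We claim that, for small $\delta$,
$$s_k^\rho\sup_{I(u,s_k)}|\gamma_k^{(\rho)}|\le\delta\qquad\text{for all }k.\tag{E.2}$$
This holds for $k=0$ because $\gamma_0$ is affine. Suppose that it holds for $k$. The interval $I(u,s_k)$ has length between $s_k$ and $2s_k$, and its image has diameter at most $\delta$. The Landau–Kolmogorov inequality gives
$$s_k^j\sup_{I(u,s_k)}|\gamma_k^{(j)}|\le C_\rho\delta,\qquad1\le j\le\rho.\tag{E.3}$$

Differentiate $\gamma_{k+1}=F\circ\gamma_k$ a total of $\rho$ times. One term is $DF(\gamma_k)\gamma_k^{(\rho)}$. Every other term contains at least two derivatives of $\gamma_k$, whose orders sum to $\rho$. By (E.2) and (E.3),
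$$s_k^\rho\sup_{I(u,s_k)}|\gamma_{k+1}^{(\rho)}|\le L\delta+C'\delta^2,$$
where $C'$ does not depend on $k$, $u$, or the segment. Since $s_{k+1}\le s_k/b$, the claim follows once $L+C'\delta\le b^\rho$. This fixes $\varepsilon_0$.

Now $s_t=\min_{k\le t}b^{-(t-k)}r_k(u)$. Taking $j=1$ in (E.3) gives
$$|\gamma_t'(u)|^2\le C\delta^2\sum_{k=0}^tb^{2(t-k)}r_k(u)^{-2}.$$
Integrate over $u$ and over all segments, and sum over $i$. For each $k$, use (E.1) and take the infimum over policies. Summing over $t\le T$ proves (5), because $b>1$.

For (*ii*), choose $b$ with $L^{1/\rho}<b<e^\Gamma$. Let $\Gamma_\varepsilon$ be the left-hand side of (6). Independent noise gives $\Gamma_\varepsilon\le\Gamma$, and (5) gives $\Gamma\le\max\{\Gamma_\varepsilon,\log b\}$. This proves (6).

Next, fix $\beta$ with $e^{-2\Gamma}<\beta<b^{-2}$. The sums $S_N=\sum_{T\le N}\beta^TG_T$ are unbounded. Suppose that $\varepsilon^2\mathcal J_T(\varepsilon)\le\eta G_T$ for all large $T$. Since $G_{k+\ell}\le CG_k$, inequality (5) gives
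$$S_N\le C_1+C_2\eta S_N,$$
where $C_1$ does not depend on $N$, and $C_2$ depends on none of $N$, $\varepsilon$, and $\eta$. This is impossible for $\eta=1/(2C_2)$. Hence $\mathcal J_T(\varepsilon)>G_T/(2C_2\varepsilon^2)$ for infinitely many $T$, which completes (*ii*).

For (*iii*), if $\Gamma>0$, apply (*ii*) with a large $\rho$. If $\Gamma=0$, use $0\le\Gamma_\varepsilon\le\Gamma$. ∎

## Appendix F. Proof of Proposition 1

Define a sequence of scalar maps $\phi_0,\phi_1,\dots$ in stages $j=1,2,\dots$. Stage $j$ consists of one application of
$$\xi\mapsto2^{-\rho j^2}\sin^2\big(\pi2^{j^2-1}\xi\big),$$
followed by $\rho j^2-j$ applications of a fixed smooth, compactly supported function that equals $2\xi$ on $[0,1]$. These maps and their derivatives up to order $\rho$ are uniformly bounded.

Let $\chi$ be smooth, equal to one near $[0,1]$, and supported in $(-1,2)$. Let $h$ be the identity on $\mathbb R^2$, and put
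$$F(\xi,c)=\Big(\sum_{k\ge0}\chi(c-3k)\phi_k(\xi),\ c+3\Big).$$
For initial states in $[0,1]^2$, the first coordinate obeys $\xi[k+1]=\phi_k(\xi[k])$. Assumption 3 holds with $L=2$ and $\ell=0$.

Stage $j$ maps $[0,2^{1-j}]$ onto $[0,2^{-j}]$ with $2^{j^2+1-j}$ full monotone branches. The first $N$ stages take $(1+o(1))\rho N^3/3$ steps. Their composition has total variation $2^{(1+o(1))N^3/3}$ on $[0,1]$. The Cauchy–Schwarz inequality gives $\Gamma\ge(\log2)/\rho$.

On the other hand, $\xi[k]\to0$ uniformly in the initial state. Choose $k_\varepsilon$ such that $|\xi[k]|\le\varepsilon$ for $k\ge k_\varepsilon$. The server adds independent cosine-squared noise of amplitude $\varepsilon$ to $\xi[k]$ for $k<k_\varepsilon$, and reports zero afterwards. It adds such noise once to $c[0]$, and reports the result plus $3k$ at time $k$.

This policy is feasible, and its leakage is bounded in $T$. Theorem 3(*ii*) then forces $\Gamma=(\log2)/\rho$. ∎

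## Appendix G. Proof of Proposition 2

Put $\epsilon=e^{sT}$. In (1), replace the message by one with density proportional to $e^{-\epsilon|z-x|}$ on $\mathbb R^n$. This policy is $\epsilon$-metrically differentially private. The law of $\epsilon|z-x|$ does not depend on $T$. In the achievability argument of Appendix B, the inequality $\operatorname{dist}(x,x')\le e^{-ak}$ therefore holds with probability tending to one. The rest of that argument is unchanged.

For the converse, take $h$ bounded by $M$ and clip the responses as before. The privacy inequality gives
$$M+v_k(x)\le e^{\epsilon\operatorname{dist}(x,x')}\big(M+v_k(x')\big).$$
Since $0\le M+v_k\le2M$, the function $v_k$ is Lipschitz with constant $2M\epsilon$. The Lipschitz case of Lemma 3 now gives the same lower bound as in Appendix B. ∎
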